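# MINIMAL MULTIPLIER RULES FOR OPTIMIZATION PROBLEMS WITH VARIATIONAL INEQUALITY CONSTRAINTS OVER CONE REDUCIBLE SETS

Claude

*Autonomous unpublished manuscript*

The Kuhn-Tucker conditions of Ye and Ye place a multiplier in the limiting normal cone to the graph of a normal cone map. We ask how much of this cone is needed. We assume calmness, treat the upper level data by Clarke's calculus, and consider variational inequalities over $C^2$-cone reducible convex sets in finite dimensions. The limiting normal cone can then be replaced by an explicit subset built from the faces of the critical cone and the usual curvature term. This subset is proper unless the critical cone is a subspace, and no smaller closed set can replace it. More generally, the multiplier may be required to lie in the polar of a prescribed maximal convex piece of the tangent cone to the graph. A smallest valid closed set of such multipliers exists exactly when the corresponding face is a direct summand of the critical cone. Applications are given to bilevel programs with polyhedral and semidefinite lower level constraints.

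**1. Introduction.** We consider the optimization problem with variational inequality constraints

$$\text{(OPVIC)}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in\Omega_1\ \text{ and }\ F(x,y)\in N(y,\Omega_2).$$

Throughout, $f:R^{n+m}\to R$ is locally Lipschitz, $F:R^{n+m}\to R^m$ is continuously differentiable, $\Omega_1\subset R^n$ is closed, and $\Omega_2\subset R^m$ is closed and convex. Given a feasible point $(\bar x,\bar y)$, we write

$$\Gamma:=\{(y,w):w\in N(y,\Omega_2)\},\qquad \bar w:=F(\bar x,\bar y),\qquad \bar p:=(\bar y,\bar w),$$

$$\Sigma(v):=\{(x,y)\in\Omega_1\times R^m: v\in -F(x,y)+N(y,\Omega_2)\}.$$

We call $(\xi,-\eta)\in R^{2m}$ a *multiplier* if, for some $(a,b)\in\partial_Cf(\bar x,\bar y)$,

$$0\in a-\nabla_xF(\bar x,\bar y)^\top\eta+N_C(\bar x,\Omega_1),\qquad 0=b-\nabla_yF(\bar x,\bar y)^\top\eta+\xi.\tag{1}$$

Here $\partial_C$ and $N_C$ are Clarke's generalized gradient and normal cone. They agree with their limiting counterparts when $f$ and $\Omega_1$ are regular.

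Ye and Ye (1997) showed that if $\Sigma$ is calm at a solution, there is a multiplier with $\xi\in D^*N_{\Omega_2}(\bar y,\bar w)(\eta)$. In other words, there is a multiplier in the limiting normal cone $N(\bar p,\Gamma)$. This condition is now known as M-stationarity. To apply it one has to compute $N(\bar p,\Gamma)$, which Ye and Ye began to do for orthants. Formulae are available for polyhedra (Dontchev and Rockafellar 1996), for the semidefinite cone (Ding, Sun and Ye 2014) and for the second-order cone (Ye and Zhou 2016). In the last two cases they are quite involved.

In this paper we fix $\Omega_2$ and $\bar p$ and ask: *which closed sets can take the place of $N(\bar p,\Gamma)$ in this theorem, and can one exhibit such a set that cannot be reduced further?* The limiting normal cone is minimal among normal cone constructions with suitable robustness and calculus properties (see Mordukhovich 2006). That fact does not settle the question, which concerns one point of one graph.

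The closest earlier work is that of Harder (2021) on scalar complementarity constraints. Under a Guignard type qualification, he used the Poincaré-Miranda theorem to obtain M-multipliers that satisfy a prescribed sign condition at each degenerate index. For orthants the existence part of our results is his, and the idea of sharpening M-stationarity by a fixed point argument also comes from his paper.

Multipliers attached to individual convex pieces of the graph go back to Luo, Pang and Ralph (1996). Benko and Gfrerer (2017) couple an M-multiplier with a convex piece that is not prescribed in advance. Gfrerer (2019) and Gfrerer and Ye (2020) use regular normals to tangent cones in directions that depend on the problem. Their conditions are of a different kind from ours, and we do not claim to subsume them.

Our answer applies when the graphical derivative of the normal cone map has the form $u\mapsto Hu+N(u,K)$, with $H$ positive semidefinite and $K$ a closed convex cone. This is so for every $C^2$-cone reducible set, with $K$ the critical cone. It is also so for an arbitrary convex set when $\bar w=0$, and for an arbitrary convex cone when $\bar y=0$. Define

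$$\mathcal F(K):=\operatorname{cl}\bigcup\{E^\circ\times E: E\text{ is an exposed face of }K\}.$$

We prove the following.

(i) At a local solution where $\Sigma$ is calm, there is a multiplier with $(\xi-H\eta,-\eta)\in\mathcal F(K)$. This condition implies that of Ye and Ye, and it defines a strictly smaller set unless $K$ is a subspace (Theorem 3.2). For the semidefinite cone with $\bar p=0$ it reads simply $\eta\preceq0$, $\eta\xi\eta\preceq0$.

(ii) Every proper closed subset fails, already for a problem with a smooth objective, a polyhedral $\Omega_1$, and a metric projection as its lower level (Corollary 4.1).

(iii) Each exposed face $E$ of $K$ determines a maximal convex piece of the tangent cone to $\Gamma$. Among the valid closed sets lying in the polar of this piece, there is a smallest one if and only if $E$ is a direct summand of $K$ (Theorem 4.2). The orthant in $R^m$ thus has $2^m$ such rules, while the semidefinite cone has exactly two.

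We do not classify all minimal sets. For a general convex $\Omega_2$ we prove only that $N(\bar p,\Gamma)$ is not minimal unless it equals the regular normal cone (Proposition 3.1).

Section 2 collects the tools. The optimality conditions are derived in §3 and their minimality is studied in §4. In §5 we treat bilevel programs and give an example.

**2. Preliminaries.** Our reference for variational analysis is Rockafellar and Wets (1998). The polar of a set $A$ is $A^\circ:=\{\lambda:\langle\lambda,p\rangle\le0\ \forall p\in A\}$, and $p^\circ:=\{p\}^\circ$. We write $T(z,\Omega)$ for the contingent cone, $\hat N(z,\Omega):=T(z,\Omega)^\circ$ for the regular normal cone, and $N(z,\Omega)$ for the limiting normal cone. The metric projection onto $\Omega$ is $\Pi_\Omega$, and $\mathbb B$ is the closed unit ball. From now on

$$T:=T(\bar p,\Gamma).$$

For a closed convex cone $K$, the graph of its normal cone map is

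$$\Gamma_K:=\{(u,w)\in K\times K^\circ:\langle u,w\rangle=0\}.$$

The exposed faces of $K$ are the sets $E_v:=K\cap v^\perp$ with $v\in K^\circ$. They include $K=E_0$.

PROPOSITION 2.1 (THEOREM 6.11 AND PROPOSITION 6.27 OF ROCKAFELLAR AND WETS 1998). *Let $\Omega$ be closed and $z\in\Omega$.*

(a) *Every $\lambda\in\hat N(z,\Omega)$ is the gradient at $z$ of a continuously differentiable function whose maximum over $\Omega$ is attained at $z$.*

(b) *$N(p,T(z,\Omega))\subset N(z,\Omega)$ for all $p\in T(z,\Omega)$.*

DEFINITION 2.1. The map $\Sigma$ is *calm* at $(0,(\bar x,\bar y))$ with modulus $\mu$ if there is a neighborhood $U$ of $(\bar x,\bar y)$ such that $\Sigma(v)\cap U\subset\Sigma(0)+\mu\|v\|\mathbb B$ for all small $v$.

Ye and Ye (1997) call this property pseudo upper-Lipschitz continuity, and their Theorem 3.2 lists sufficient conditions for it.

DEFINITION 2.2. Let $H$ be a symmetric positive semidefinite matrix and $K\subset R^m$ a closed convex cone. We say that $\Omega_2$ has the *conic derivative* $(H,K)$ at $\bar p$ if

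$$T=\{(u,Hu+w):(u,w)\in\Gamma_K\}.$$

In this case $T$ is the graph of a monotone map, and therefore

$$\|(u',w')-(u,w)\|\le\|(u'+w')-(u+w)\|\qquad\forall (u,w),(u',w')\in T.\tag{2}$$

Recall that $\Omega_2$ is $C^2$-cone reducible at $\bar y$ if, near $\bar y$, it is the inverse image of a pointed closed convex cone under a $C^2$ submersion vanishing at $\bar y$. Polyhedra, second-order cones, semidefinite cones and their products have this property at every point (Bonnans and Shapiro 2000, §3.4.4).

PROPOSITION 2.2. *In each of the following cases $\Omega_2$ has a conic derivative at $\bar p$, and $K=T(\bar y,\Omega_2)\cap\bar w^\perp$ is the critical cone:*

(a) *$\Omega_2$ is $C^2$-cone reducible at $\bar y$;*

(b) *$\bar w=0$;*

(c) *$\Omega_2$ is a cone and $\bar y=0$.*

*In cases* (b) *and* (c)*, and for polyhedra, one can take $H=0$.*

PROOF. The set $\Gamma$ is parametrized by $z\mapsto(\Pi_{\Omega_2}z,\,z-\Pi_{\Omega_2}z)$. It therefore suffices to know that the directional derivative of $\Pi_{\Omega_2}$ at $\bar y+\bar w$ is

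$$d\mapsto\operatorname{argmin}\{\|u-d\|^2+\langle u,Hu\rangle:u\in K\}.$$

In case (a) this is Theorem 7.2 of Bonnans, Cominetti and Shapiro (1998). The curvature term there is convex on $K$. For a cone reducible set it is quadratic, and for a polyhedron it vanishes (Bonnans and Shapiro 2000, §3.4.4). Compressing the quadratic form to $\operatorname{span}K$ gives a positive semidefinite $H$.

In case (b) the derivative is $\Pi_{T(\bar y,\Omega_2)}$ by Zarantonello (1971). Case (c) follows by applying (b) to $\Omega_2^\circ$ at $\bar w$, since $\Pi_{\Omega_2}=I-\Pi_{\Omega_2^\circ}$. □

We next relate $\mathcal F(K)$ to regular normals and compute it for the standard cones.

PROPOSITION 2.3. (a) *For every closed convex cone $K$ and every $v\in K^\circ$, one has $\hat N((0,v),\Gamma_K)=E_v^\circ\times E_v$.*

(b) *If $K$ is polyhedral, then $(\xi,\zeta)\in\mathcal F(K)$ if and only if $\zeta\in K$ and $\xi$ is in the polar of the smallest face of $K$ containing $\zeta$.*

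(c) *If $K$ is a second-order cone, then*

$$\mathcal F(K)=(K^\circ\times K)\cup\{(\xi,\zeta):\zeta\in\operatorname{bd}K,\ \langle\xi,\zeta\rangle\le0\}.$$

(d) *If $K$ is the cone $S^q_+$ of positive semidefinite matrices, then*

$$\mathcal F(K)=\{(\xi,\zeta):\zeta\succeq0,\ \zeta\xi\zeta\preceq0\}.$$

PROOF. (a) The set $\Gamma_K$ contains $E_v\times\{v\}$ and $\{0\}\times K^\circ$. Hence a regular normal $(\xi,\zeta)$ at $(0,v)$ satisfies $\xi\in E_v^\circ$ and $\zeta\in N(v,K^\circ)=E_v$.

Conversely, let $(\xi,\zeta)\in E_v^\circ\times E_v$, and let $(u_j,w_j)\to(0,v)$ in $\Gamma_K$. Then $\langle\zeta,w_j-v\rangle=\langle\zeta,w_j\rangle\le0$. Every cluster point of the vectors $u_j/\|u_j\|$ with $u_j\ne0$ lies in $E_v$, so $\langle\xi,u_j\rangle\le o(\|u_j\|)$. Thus $(\xi,\zeta)$ is a regular normal.

(b)–(d) All faces of these cones are exposed. In each case the stated set is the union of the sets $E^\circ\times E$, and it is closed. For (d), note that a face consists of the matrices in $S^q_+$ whose range lies in a given subspace. Its polar consists of the matrices that are negative semidefinite on that subspace. □

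The following notion will turn our question into one of convex geometry.

DEFINITION 2.3. A compact convex set $L$ *blocks* a closed cone $P$ if for every $p\in P$ there is $\lambda\in L$ with $\langle\lambda,p\rangle\le0$.

LEMMA 2.1. (a) *If $L$ blocks $P$, then $L\cap B^\circ\ne\emptyset$ for every convex cone $B\subset P$.*

(b) *If $L$ blocks $P$ and $Z$ is a subspace with $P+Z=P$, then $L\cap Z^\perp$ blocks $P$.*

(c) *Let $\Lambda$ be an invertible matrix. Then $L$ blocks $\Lambda P$ if and only if $\Lambda^\top L$ blocks $P$. Moreover, $\Lambda^\top\hat N(\Lambda p,\Lambda P)=\hat N(p,P)$.*

PROOF. Part (a) follows from the minimax theorem. For (b), apply (a) to the cones $R_+p+Z$ with $p\in P$. Part (c) is immediate from the definitions. □

**3. Necessary optimality conditions.** In this section and the next, $\Omega_2$ and $\bar p\in\Gamma$ are fixed while the other data vary.

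DEFINITION 3.1. A closed set $C\subset R^{2m}$ is *admissible* if it contains a multiplier for every choice of $n,f,F,\Omega_1,\bar x$ such that $F(\bar x,\bar y)=\bar w$, the point $(\bar x,\bar y)$ is a local solution of (OPVIC), and $\Sigma$ is calm at $(0,(\bar x,\bar y))$. It is *minimal* if, in addition, no proper closed subset is admissible.

LEMMA 3.1. (a) *Let $(\bar x,\bar y)$ be a local solution near which $f$ is Lipschitz of rank $L_f$, and let $\Sigma$ be calm at $(0,(\bar x,\bar y))$ with modulus $\mu$. Then the set of multipliers with $\|\eta\|\le\mu L_f$ blocks $T$.*

(b) *A closed set is admissible if and only if it meets every compact convex set that blocks $T$.*

PROOF. (a) Put $r:=\mu L_f$. The set in question is compact and convex. We start from the exact penalty argument in Lemma 3.1 of Ye and Ye (1997). If $(x,y,w)\in\Omega_1\times\Gamma$ is near $(\bar x,\bar p)$, then $(x,y)\in\Sigma(w-F(x,y))$. So $(x,y)$ is within $\mu\|w-F(x,y)\|$ of a feasible point, and

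$$f(x,y)+r\|w-F(x,y)\|\ge f(\bar x,\bar y).$$

Fix $(u,w)\in T$, and choose $t_j\downarrow0$ and $(u_j,w_j)\to(u,w)$ with $\bar p+t_j(u_j,w_j)\in\Gamma$. For each $d$ in the Clarke tangent cone $N_C(\bar x,\Omega_1)^\circ$ there are $d_j\to d$ with $\bar x+t_jd_j\in\Omega_1$. Insert these points into the last inequality and pass to the limit. This gives

$$\max_{(a,b)\in\partial_Cf(\bar x,\bar y),\ \|\eta\|\le r}\ \big\{\langle a-\nabla_xF^\top\eta,d\rangle+\langle b-\nabla_yF^\top\eta,u\rangle+\langle\eta,w\rangle\big\}\ge0.$$

By the minimax theorem, a single triple $(a,b,\eta)$ makes the expression in braces nonnegative for all such $d$. With $\xi:=\nabla_yF^\top\eta-b$, this says that (1) holds and that $\langle(\xi,-\eta),(u,w)\rangle\le0$.

(b) The "if" part follows from (a). Conversely, let $C$ be admissible, let $L$ block $T$, and let $\varepsilon>0$. Take $\Omega_1=R^m$, $F(x,y)=x$, $\bar x=\bar w$ and

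$$f(x,y):=\max_{\lambda\in L}\langle-\lambda,(y,x)-\bar p\rangle+\varepsilon\|(y,x)-\bar p\|.$$

A point $(x,y)$ is feasible exactly when $(y,x)\in\Gamma$. The first term of $f$ is nonnegative when $(y,x)-\bar p\in T$, so $(\bar x,\bar y)$ is a local solution. Since $\Sigma(v)=\Sigma(0)-(v,0)$, the map $\Sigma$ is calm.

The multipliers of this problem form the set $L+\varepsilon\mathbb B$. Hence $C$ meets $L+\varepsilon\mathbb B$ for all $\varepsilon>0$. Being closed, $C$ meets $L$. □

We first show, for an arbitrary convex set, that the limiting normal cone is too large at every point where it differs from the regular one.

PROPOSITION 3.1. *For every $p\in T$ the set $N(\bar p,\Gamma)\cap p^\circ$ is admissible. Consequently $N(\bar p,\Gamma)$ is minimal if and only if $N(\bar p,\Gamma)=\hat N(\bar p,\Gamma)$.*

PROOF. Let $L$ block $T$ and let $\sigma$ be its support function. For $q\in T$ we have $\sigma(-q)\ge0$, and hence $\sigma(p-q)\ge-\sigma(-p)$. Thus, for $\varepsilon>0$, the function $\phi(q):=\sigma(p-q)+\varepsilon\|q\|$ attains its minimum over $T$ at some $q$.

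The optimality condition at $q$ gives $\lambda\in L$, $g\in\mathbb B$ and $\nu\in N(q,T)$ with

$$\lambda=\varepsilon g+\nu,\qquad\langle\lambda,p-q\rangle=\sigma(p-q),\qquad\langle g,q\rangle=\|q\|.$$

Since $T$ is a cone, $\langle\nu,q\rangle=0$. Therefore

$$\langle\lambda,p\rangle=\phi(q)\le\phi(p)=\varepsilon\|p\|.$$

By Proposition 2.1(b), $\nu\in N(\bar p,\Gamma)$. Letting $\varepsilon\downarrow0$ along a subsequence, we obtain a point of $L\cap N(\bar p,\Gamma)\cap p^\circ$. This proves the first assertion.

If $N(\bar p,\Gamma)$ is minimal, it must therefore lie in $T^\circ=\hat N(\bar p,\Gamma)$. On the other hand, each singleton in $T^\circ$ blocks $T$, so every admissible set contains $T^\circ$. This gives the converse. □

To reach a minimal set we need a direction $p$ that depends on the multiplier. The next lemma supplies one by an explicit formula, valid for every closed convex cone.

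LEMMA 3.2. *Let $K\subset R^m$ be a closed convex cone and $t\ge1$. For $\lambda=(\xi,\zeta)$ put*

$$v:=\Pi_{K^\circ}\zeta,\qquad z:=\xi+t^2v,\qquad\Psi_t(\lambda):=(\Pi_Kz,\ t^{-1}\Pi_{K^\circ}z).$$

*Then $\Psi_t$ is a continuous map from $R^{2m}$ into $\Gamma_K$, and*

$$\langle\lambda,\Psi_t(\lambda)\rangle\ge\operatorname{dist}(\lambda,\mathcal F(K))^2-\frac{\|\xi\|\,\|\zeta\|}{t}.\tag{3}$$

PROOF. Continuity is clear. Write $(u,w):=\Psi_t(\lambda)$. By Moreau's decomposition, $(u,w)\in\Gamma_K$ and $\langle z,u\rangle=\|u\|^2$. Since $\langle v,u\rangle\le0$, it follows that $\langle\xi,u\rangle\ge\|u\|^2$. Moreover,

$$\|u\|=\max_{h\in K\cap\mathbb B}\langle z,h\rangle\ge\max_{h\in E_v\cap\mathbb B}\langle\xi,h\rangle=\operatorname{dist}(\xi,E_v^\circ).$$

The projection $\Pi_{K^\circ}$ is nonexpansive and fixes $t^2v$, so $\|w-tv\|\le\|\xi\|/t$. As $\langle\zeta,v\rangle=\|v\|^2$, we get

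$$\langle\zeta,w\rangle\ge t\|v\|^2-\|\xi\|\,\|\zeta\|/t.$$

Finally, $\zeta-v=\Pi_K\zeta$ belongs to $E_v$, so $\|v\|\ge\operatorname{dist}(\zeta,E_v)$. Adding the two estimates gives

$$\langle\lambda,\Psi_t(\lambda)\rangle\ge\operatorname{dist}(\lambda,E_v^\circ\times E_v)^2-\|\xi\|\,\|\zeta\|/t,$$

which implies (3). □

THEOREM 3.1. *For every closed convex cone $K$, each compact convex set that blocks $\Gamma_K$ meets $\mathcal F(K)$.*

PROOF. Suppose that $L$ blocks $\Gamma_K$ and misses the closed set $\mathcal F(K)$. By (3) and compactness, we can fix $t$ so large that $\langle\lambda,\Psi_t(\lambda)\rangle>0$ for all $\lambda\in L$.

By Brouwer's theorem, the map $\lambda\mapsto\Pi_L(\lambda-\Psi_t(\lambda))$ has a fixed point $\lambda^*\in L$. The point $p:=\Psi_t(\lambda^*)\in\Gamma_K$ then satisfies

$$\langle\lambda,p\rangle\ge\langle\lambda^*,p\rangle>0\qquad\forall\lambda\in L.$$

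Hence $L$ does not block $\Gamma_K$, a contradiction. □

We now apply this theorem to (OPVIC). Given a conic derivative $(H,K)$, define

$$\mathcal M:=\{(\xi,\zeta):(\xi+H\zeta,\zeta)\in\mathcal F(K)\},\qquad \mathcal M^*:=\{(\xi,\zeta):(\zeta,\xi+H\zeta)\in\mathcal F(K^\circ)\}.$$

THEOREM 3.2. *Let $(\bar x,\bar y)$ be a local solution of* (OPVIC) *near which $f$ is Lipschitz of rank $L_f$. Assume that $\Sigma$ is calm at $(0,(\bar x,\bar y))$ with modulus $\mu$, and that $\Omega_2$ has the conic derivative $(H,K)$ at $\bar p$. Then* (1) *has a solution with $\|\eta\|\le\mu L_f$ and*

$$(\xi-H\eta,\,-\eta)\in\mathcal F(K).\tag{4}$$

*It also has a solution, in general a different one, with $\|\eta\|\le\mu L_f$ and*

$$(-\eta,\,\xi-H\eta)\in\mathcal F(K^\circ).\tag{5}$$

*Thus $\mathcal M$ and $\mathcal M^*$ are admissible. Both are subsets of $N(\bar p,\Gamma)$, and both are proper subsets unless $K$ is a subspace.*

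PROOF. Let $\Lambda(u,w):=(u,Hu+w)$. Then $T=\Lambda\Gamma_K$ and $\Lambda^\top(\xi,\zeta)=(\xi+H\zeta,\zeta)$. Let $L$ be the set of multipliers with $\|\eta\|\le\mu L_f$. By Lemmas 3.1(a) and 2.1(c), $\Lambda^\top L$ blocks $\Gamma_K$. Theorem 3.1 now yields (4). Exchanging the two coordinates turns $\Gamma_K$ into $\Gamma_{K^\circ}$, so the same theorem yields (5).

By Proposition 2.3(a) and Lemma 2.1(c),

$$\mathcal M=\operatorname{cl}\bigcup_{v\in K^\circ}\hat N((0,v),T),\qquad \mathcal M^*=\operatorname{cl}\bigcup_{u\in K}\hat N((u,Hu),T).\tag{6}$$

Both sets lie in $N(\bar p,\Gamma)$ by Proposition 2.1(b).

Suppose that $K$ is not a subspace, and take $u\in\operatorname{ri}K$. Then $-u\notin K$. Near $(u,0)$ the set $\Gamma_K$ coincides with $\operatorname{span}K\times K^\perp$. Hence $(0,-u)$ is a regular normal to $\Gamma_K$ at $(u,0)$, but it does not belong to $\mathcal F(K)$. It follows that $\mathcal M\ne N(\bar p,\Gamma)$. The same argument with $K^\circ$ applies to $\mathcal M^*$. □

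REMARK 3.1. Formula (6) shows where the gain comes from. The limiting normal cone collects regular normals from all directions of approach. It is enough to use the directions in a single convex piece of $T$. In particular, the curvature of the boundary of $K$ plays no role, and no coderivative has to be computed.

**4. Minimality of the conditions.** Throughout this section $\Omega_2$ has the conic derivative $(H,K)$ at $\bar p$. For a convex cone $B\subset T$ put

$$N_B:=\operatorname{cl}\bigcup_{p\in B}\hat N(p,T).$$

Since $p+B\subset T$ for $p\in B$, we have $N_B\subset B^\circ$. The cone $B^\circ$ is admissible by Lemmas 2.1(a) and 3.1(b). We ask how far it can be reduced.

By a *projection problem* we mean an instance of (OPVIC) in which $f$ is continuously differentiable and

$$F(x,y)=x-y,\qquad\bar x=\bar y+\bar w,\qquad\Omega_1=\bar x+D$$

for some polyhedral convex cone $D\subset R^m$. Its lower level is $y=\Pi_{\Omega_2}x$. The map $\Sigma(v)=\{(x,\Pi_{\Omega_2}(x+v)):x\in\Omega_1\}$ is always calm.

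LEMMA 4.1. *Let $D$ be a polyhedral convex cone. Suppose that $\langle\lambda_1,(u,w)\rangle\le0$ for all $(u,w)\in T$ with $u+w\in D$. Then $(\bar x,\bar y)$ solves a projection problem whose multipliers are exactly the vectors $\lambda_1-(\nu,\nu)$ with $\nu\in D^\circ$.*

PROOF. The hypothesis implies that $\lambda_1=(\xi_1,\zeta_1)$ is a regular normal at $\bar p$ to the set $\{(y,w)\in\Gamma:y+w\in\bar x+D\}$. Let $h$ be the function given by Proposition 2.1(a), and put $f(x,y):=-h(y,x-y)$. Then $(\bar x,\bar y)$ is a solution, and $\nabla f(\bar x,\bar y)=(-\zeta_1,\zeta_1-\xi_1)$. System (1) becomes $-\eta=\zeta_1-\nu$, $\xi=\xi_1-\nu$ with $\nu\in D^\circ$. □

THEOREM 4.1. *Let $B\subset T$ be a convex cone, and let $C$ be a closed subset of $B^\circ$. Suppose that every projection problem solved by $(\bar x,\bar y)$ has a multiplier in $C$. Then $N_B\subset C$.*

PROOF. Let $p=(u,w)\in B$ and $\lambda_0\in\hat N(p,T)$. It suffices to show that $\lambda_0\in C$. If $p=0$, this follows from Lemma 4.1 with $D=R^m$ and $\lambda_1=\lambda_0$.

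Suppose that $p\ne0$. By (2) the vector $e:=u+w$ is nonzero, and after rescaling $p$ we may assume that $\|e\|=1$. Since $T$ is a cone, $\langle\lambda_0,p\rangle=0$. For $0<\theta\le1/(2\sqrt m)$, let $D$ be the cone generated by the cube $e+\theta[-1,1]^m$. Put

$$\varepsilon:=2\max\{\langle\lambda_0,p'-p\rangle:p'\in T,\ \|p'-p\|\le\sqrt m\,\theta\},\qquad\lambda_1:=\lambda_0-\varepsilon(e,e).$$

Because $\lambda_0$ is a regular normal, $0\le\varepsilon=o(\theta)$ as $\theta\downarrow0$.

We check the hypothesis of Lemma 4.1. Let $p'=(u',w')\in T$ be nonzero, with $u'+w'\in D$. By (2) we have $u'+w'\neq0$, so after rescaling we may assume that $u'+w'$ lies in the cube. Then $\langle e,u'+w'\rangle\ge1/2$, and (2) gives $\|p'-p\|\le\sqrt m\,\theta$. Hence

$$\langle\lambda_1,p'\rangle\le\varepsilon/2-\varepsilon/2=0.$$

The lemma and our assumption on $C$ now give $\nu\in D^\circ$ with $\lambda:=\lambda_1-(\nu,\nu)\in C$. From $\nu\in D^\circ$ we obtain $\langle\nu,e\rangle+\theta\|\nu\|\le0$. From $\lambda\in B^\circ$ we obtain

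$$0\ge\langle\lambda,p\rangle=-\varepsilon-\langle\nu,e\rangle\ge-\varepsilon+\theta\|\nu\|.$$

Therefore $\|\lambda-\lambda_0\|\le\sqrt2\,(\varepsilon+\varepsilon/\theta)$, which tends to zero with $\theta$. Since $C$ is closed, $\lambda_0\in C$. □

COROLLARY 4.1. *The sets $\mathcal M$ and $\mathcal M^*$ are minimal. For each proper closed subset $C$ of either one, there is a projection problem that is solved by $(\bar x,\bar y)$ and has no multiplier in $C$. Moreover, $\mathcal M$ is contained in every admissible subset of $R^m\times K$.*

PROOF. By (6), $\mathcal M=N_B$ for $B=\{0\}\times K^\circ$, whose polar is $R^m\times K$. Likewise $\mathcal M^*=N_B$ for $B=\{(u,Hu):u\in K\}$. Now apply Theorems 3.2 and 4.1. □

We turn to the other convex pieces of $T$. For an exposed face $E$ of $K$, let

$$E':=K^\circ\cap E^\perp,\qquad B(E):=\{(u,Hu+w):u\in E,\ w\in E'\}.$$

These are the maximal convex subsets of $T$. Indeed, if $(u,w)$, $(u',w')$ and their midpoint lie in $\Gamma_K$, then $\langle u,w'\rangle=\langle u',w\rangle=0$.

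We say that $E$ is a *direct summand* of $K$ if $K=E+K_2$ for a closed convex cone $K_2$ with $\operatorname{span}E\cap\operatorname{span}K_2=\{0\}$.

THEOREM 4.2. *Let $E$ be an exposed face of $K$ and let $B:=B(E)$. The following are equivalent:*

(a) *$N_B$ is admissible.*

(b) *Among the admissible subsets of $B^\circ$ there is a smallest one.*

(c) *$E$ is a direct summand of $K$.*

*In this case the smallest set in* (b) *is $N_B$. It is minimal and is contained in $N(\bar p,\Gamma)$.*

Before proving the theorem we construct the obstruction to (b).

LEMMA 4.2. *Let $K$ be pointed with nonempty interior, and let $E$ be an exposed face that is not a direct summand. Then $\Gamma_K$ is blocked by a line segment $L$ such that every $\lambda\in L$ satisfies*

$$\lambda\notin\Gamma_K^\circ,\qquad\langle\lambda,p\rangle<0\quad\forall p\in(E\times E')\setminus\{0\}.\tag{7}$$

PROOF. Let $U$ be the set of unit vectors that generate exposed rays of $K$ not contained in $E$. Define $V$ in the same way for $K^\circ$ and $E'$. Straszewicz's theorem, applied to compact bases of the two cones, gives

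$$K=\operatorname{cl}(E+\operatorname{cone}U),\qquad K^\circ=\operatorname{cl}(E'+\operatorname{cone}V).$$

Suppose that $U\perp V$. Then $\operatorname{span}E\cap\operatorname{span}U$ is orthogonal to both $E'$ and $V$, and hence to $K^\circ$. As $K^\circ$ has nonempty interior, this intersection is $\{0\}$. So $K=E+\operatorname{cl}\operatorname{cone}U$, and $E$ is a direct summand, contrary to assumption. Hence there are $u\in U$ and $v\in V$ with $\langle u,v\rangle<0$.

Choose $\xi^*\in K^\circ$ and $\zeta^*\in K$ with $K\cap(\xi^*)^\perp=R_+u$ and $K^\circ\cap(\zeta^*)^\perp=R_+v$. Put

$$\xi_1:=\xi^*+\varepsilon u,\qquad\zeta_2:=\zeta^*+\varepsilon v.$$

As $\varepsilon\downarrow0$, the unit vectors $y\in K$ with $\langle\xi_1,y\rangle\ge0$ converge uniformly to $u$. Similarly, the unit vectors $w\in K^\circ$ with $\langle\zeta_2,w\rangle\ge0$ converge uniformly to $v$. We can therefore fix $\varepsilon>0$ so small that:

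(i) $\xi_1$ is negative on $E\setminus\{0\}$, and $\zeta_2$ is negative on $E'\setminus\{0\}$;

(ii) no $(y,w)\in\Gamma_K$ satisfies both $\langle\xi_1,y\rangle>0$ and $\langle\zeta_2,w\rangle>0$.

Since $\langle\xi_1,u\rangle=\langle\zeta_2,v\rangle=\varepsilon$, we can choose $\xi_2\in\operatorname{int}K^\circ$ and $\zeta_1\in\operatorname{int}K$ so small that

$$\langle\xi_1+\xi_2,u\rangle>0,\qquad\langle\zeta_1+\zeta_2,v\rangle>0.$$

Let $L$ be the segment joining $\lambda_1:=(\xi_1,\zeta_1)$ and $\lambda_2:=(\xi_2,\zeta_2)$.

By (ii), each point of $\Gamma_K$ has a nonpositive inner product with $\lambda_1$ or with $\lambda_2$. So $L$ blocks $\Gamma_K$. By (i), both endpoints satisfy the inequality in (7), and hence so does all of $L$. Finally, $(1-s)\lambda_1+s\lambda_2$ is positive on $(u,0)\in\Gamma_K$ when $s\le1/2$, and on $(0,v)\in\Gamma_K$ when $s\ge1/2$. □

PROOF OF THEOREM 4.2. By Theorem 4.1, (a) implies (b), with $N_B$ as the smallest set. In that case $N_B$ is minimal, and it lies in $N(\bar p,\Gamma)$ by Proposition 2.1(b).

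For the remaining implications we use the description of admissibility in Lemma 3.1(b). By Lemma 2.1(c), we may apply an invertible linear map to $T$ and $B$. We therefore assume that $T=\Gamma_K$ and $B=E\times E'$.

(c) ⇒ (a). An invertible matrix $A$ transforms $\Gamma_K$ into $\Gamma_{AK}$ by $(u,w)\mapsto(Au,A^{-\top}w)$. So we may assume that $R^m=X_1\times X_2$ and $K=K_1\times K_2$, where $K_1$ has nonempty interior in $X_1$ and $E=K_1\times\{0\}$. Then $E'=\{0\}\times K_2^\circ$. The linear map

$$(u_1,u_2,w_1,w_2)\mapsto(w_1,u_2,u_1,w_2)$$

takes $\Gamma_K$ onto $\Gamma_{\tilde K}$, where $\tilde K:=K_1^\circ\times K_2$. It takes $B$ onto $\{0\}\times\tilde K^\circ$. By Proposition 2.3(a), $N_B$ corresponds to $\mathcal F(\tilde K)$, and Theorem 3.1 gives (a).

(b) ⇒ (c). Suppose that $E$ is not a direct summand. Put

$$\operatorname{lin}K:=K\cap(-K),\qquad X:=\operatorname{span}K\cap(\operatorname{lin}K)^\perp,\qquad Z:=\operatorname{lin}K\times K^\perp.$$

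The cone $K\cap X$ is pointed and has nonempty interior in $X$. Its exposed face $E\cap X$ is not a direct summand, since otherwise $E$ would be one of $K$. The sets $\Gamma_K$ and $B$ are obtained from the corresponding subsets of $X\times X$ by adding $Z$.

Lemma 4.2, applied in $X$, therefore gives a segment $L\subset X\times X$ that blocks $\Gamma_K$. By (7), $L$ misses $\Gamma_K^\circ$ and lies in the interior of $B^\circ$ relative to $Z^\perp$.

Fix $\lambda\in L$. Choose $p\in\Gamma_K$ and an open ball $O$ centered at $\lambda$ such that

$$\langle\cdot,p\rangle>0\ \text{ on }O,\qquad (\operatorname{cl}O)\cap Z^\perp\subset B^\circ.$$

We claim that $B^\circ\setminus O$ is admissible. Let $L'$ block $\Gamma_K$. By Lemma 2.1(b) we may assume that $L'\subset Z^\perp$, and by Lemma 2.1(a) the set $L'$ contains a point of $B^\circ$. If this point is outside $O$, the claim holds. Otherwise, note that $L'$ also contains a point of $p^\circ$, which is outside $O$. By convexity $L'$ then meets the boundary of $O$, and it does so at a point of $B^\circ\setminus O$. This proves the claim.

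A smallest admissible subset of $B^\circ$ would thus omit every $\lambda\in L$. This is impossible, because $L$ blocks $\Gamma_K$. □

REMARK 4.1. The faces $\operatorname{lin}K$ and $K$ are always direct summands, and they give $\mathcal M$ and $\mathcal M^*$. For a semidefinite cone, or a second-order cone of dimension at least three, there are no others. For a product of cones, one may choose between (4) and (5) separately in each factor. For $R^m_+$ every face is a direct summand, and we recover the M-multipliers with prescribed signs of Harder (2021). Theorem 4.2 shows that these conditions are minimal. It also shows that the freedom to prescribe an arbitrary piece and still obtain a smallest set depends on the product structure of the orthant.

**5. Applications to bilevel programming problems.** In this section $f$ is continuously differentiable, and the upper level problem is

$$\text{(BP)}\qquad\text{minimize } f(x,y)\quad\text{subject to } x\in\Omega_1\ \text{ and }\ y\text{ solves }(P_x).$$

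All derivatives are evaluated at the reference point.

We first consider a semidefinite lower level,

$$(P_x)\qquad\text{minimize } g(x,y)\quad\text{subject to }\psi(x,y)\preceq0.$$

Here $\psi$ takes values in the space $S^q$ of symmetric matrices. Both $g$ and $\psi$ are twice continuously differentiable and convex in $y$, the latter in the semidefinite order. With $\mathcal L(x,y,u):=g(x,y)+\langle u,\psi(x,y)\rangle$, the Kuhn-Tucker system of $(P_x)$ is

$$(-\nabla_y\mathcal L(x,y,u),\ \psi(x,y))\in N((y,u),R^m\times S^q_+).\tag{8}$$

Let $(\bar x,\bar y,\bar u)$ satisfy (8). Choose an orthonormal basis in which $\bar u+\psi(\bar x,\bar y)=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$. Let $\alpha$, $\beta$ and $\gamma$ index the positive, zero and negative $\sigma_i$, respectively.

THEOREM 5.1. *Let $(\bar x,\bar y)$ be a local solution of* (BP)*. Assume that the map $\Sigma$ associated with $\Omega_1$ and* (8) *is calm at $(0,(\bar x,\bar y,\bar u))$. Then there exist $\eta\in R^m$ and $\Theta\in S^q$ such that, with $\Xi:=-\nabla_y\psi\,\eta\in S^q$,*

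$$0\in\nabla_xf+\nabla_x\langle\nabla_y\mathcal L,\eta\rangle-(\nabla_x\psi)^*\Theta+N_C(\bar x,\Omega_1),$$

$$0=\nabla_yf+\nabla^2_{yy}\mathcal L\,\eta-(\nabla_y\psi)^*\Theta,$$

$$\Xi_{\alpha\alpha}=0,\qquad\Xi_{\alpha\beta}=0,\qquad\Theta_{\beta\gamma}=0,\qquad\Theta_{\gamma\gamma}=0,$$

$$\sigma_i\Xi_{ij}+\sigma_j\Theta_{ij}=0\qquad\forall i\in\alpha,\ j\in\gamma,$$

*and*

$$\Theta_{\beta\beta}\preceq0,\qquad\Theta_{\beta\beta}\,\Xi_{\beta\beta}\,\Theta_{\beta\beta}\preceq0.\tag{9}$$

*The same statement holds with $\Theta$ and $\Xi$ interchanged in* (9)*.*

PROOF. By convexity, (8) implies that $y$ solves $(P_x)$. Hence $(\bar x,\bar y,\bar u)$ is a local solution of (OPVIC) with constraint (8).

The formula for the directional derivative of the projection onto $S^q_+$ (Sun and Sun 2002) gives the conic derivative of $S^q_+$ at $(\bar u,\psi(\bar x,\bar y))$. Its cone is

$$K=\{U:U_{\beta\beta}\succeq0,\ U_{\beta\gamma}=0,\ U_{\gamma\gamma}=0\}.$$

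Its operator is given by $(HU)_{ij}=(HU)_{ji}=-(\sigma_j/\sigma_i)U_{ij}$ for $i\in\alpha$ and $j\in\gamma$, with all other entries zero.

The construction $\mathcal F$ respects products, and $\mathcal F(X)=X^\perp\times X$ for a subspace $X$. The stated conditions are therefore (1) and (4), written out by means of Proposition 2.3(d). Using (5) in place of (4) gives the last assertion. □

The two inequalities in (9) take the place of the limiting normal cone to the semidefinite complementarity set on the degenerate block. The formula of Ding, Sun and Ye (2014) for that cone involves a union over orthogonal matrices, partitions of $\beta$ and limits of divided difference matrices.

We next consider a quadratic lower level over a fixed polyhedron. As in Ye and Ye (1997), no constraint qualification is needed.

COROLLARY 5.1. *Let $\Omega_1$ and $\Omega_2$ be convex polyhedra. Let $(P_x)$ be the problem of minimizing $\frac12\langle y,Qy\rangle+\langle y,Px+c\rangle$ over $\Omega_2$, where $Q$ is symmetric and positive semidefinite. If $(\bar x,\bar y)$ is a local solution of* (BP)*, then there is a vector $d$ in the critical cone $K$ such that*

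$$0\in\nabla_xf-P^\top d+N(\bar x,\Omega_1),\qquad\langle\nabla_yf-Qd,u\rangle\ge0\quad\forall u\in E(d),$$

*where $E(d)$ is the smallest face of $K$ containing $d$.*

PROOF. Here $F(x,y)=-(Qy+Px+c)$ and $H=0$. The map $\Sigma$ is polyhedral, and hence calm by Robinson (1981). Apply Theorem 3.2 and Proposition 2.3(b), with $d:=-\eta$. □

This condition involves one face of $K$. The coderivative formula of Dontchev and Rockafellar (1996) requires a search over nested pairs of faces.

Our example shows that (4) says more than M-stationarity and the sign condition $-\eta\in K$ taken separately.

EXAMPLE 5.1. Let $K:=\{y\in R^3:y_1\ge\|(y_2,y_3)\|\}$ and consider

$$\min\ x_2-2y_1\quad\text{s.t.}\quad x\in R^3,\quad x_1=0,\quad y\in\operatorname{argmin}\{\|y'-x\|^2:y'\in K\}.$$

We take $F(x,y)=x-y$, so $\Sigma$ is calm. On the feasible set $y=\frac12(\|x\|,x_2,x_3)$, and the objective equals $x_2-\|x\|$. The origin is therefore a global maximizer and is not a local minimizer. At the origin the conic derivative is $(0,K)$, and the solutions of (1) are

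$$\eta=(s,1,0),\qquad\xi=(2-s,-1,0),\qquad s\in R.$$

The origin is M-stationary. Indeed, for $s=1$ we have $(\xi,-\eta)=-2(w,y)$, where $y=\frac12(1,1,0)$ and $w=\frac12(-1,1,0)$. The point $(y,w)$ lies in $\Gamma_K$, and

$$\langle(w,y),(y',w')-(y,w)\rangle=-\langle y'-y,w'-w\rangle\qquad\forall(y',w')\in\Gamma_K.$$

So $-2(w,y)$ is a regular normal at $(y,w)$, and hence a limiting normal at the origin.

The two sign conditions can also be met, since $-\eta\in K$ for $s\le-1$ and $\xi\in K^\circ$ for $s\ge3$.

However, each of (4) and (5) implies $\langle\xi,\eta\rangle\ge0$, and here $\langle\xi,\eta\rangle=-(s-1)^2$. This forces $s=1$, for which neither sign condition holds. Each of the two conditions of Theorem 3.2 therefore rejects the origin.
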